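# Does Structural Distributionally Robust Learning Attain the Parametric Rate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural adversarial empirical risk minimization (structural AERM) trains a classifier against an adversary who reweights groups of data within an $f$-divergence ball. Hu et al. (2018) proved that its parameter converges at the rate $N^{-1/4}$, and suggested that particular divergences might give $N^{-1/2}$. We determine how the rate depends on the divergence and on the radius of the ball. The rate $N^{-1/2}$ holds for all problems *if and only if $f$ is piecewise linear*. For other divergences there are three regimes, separated by the radius at which the ball first reaches a least favorable prior. Below that radius, the rate is $N^{-1/2}$ for every $f$. At that radius, the exact worst-case rate is $N^{-1/3}$ for the Pearson divergence, $(\log N/N)^{1/3}$ for the Kullback-Leibler divergence, and $N^{-2/7}$ for the Hellinger divergence. Above it, the three rates are $N^{-1/2}$, $N^{-1/2}\log N$ and $N^{-1/3}$. No estimator improves the slow rates in the local minimax sense. We also derive an explicit one-sided cube-root limit law. It shows that an irrelevant subdivision of the groups can systematically make the learned classifier less robust than requested.

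## 1. Introduction

Distributionally Robust Supervised Learning (DRSL) minimizes the worst-case risk over a set of test distributions. Hu et al. (2018) showed that an unrestricted $f$-divergence ball gives no new classifier under the 0-1 loss. They therefore restricted the adversary to changing the prior over $S$ user-specified latent categories. The resulting method, structural AERM, is an early form of what is now called group DRO (Sagawa et al., 2020).

A user of this method chooses a divergence $f$, a radius $\delta$, and a grouping. These choices are normally discussed as assumptions about the future shift. In this paper, we ask whether they also determine *how fast the classifier can be learned*. Theorem 4 of Hu et al. (2018) bounds the parameter error by $\mathcal O(N^{-1/4})$, and they remark that knowledge of the divergence might yield the parametric rate. With finitely many groups and a smooth, strongly convex risk, it is natural to expect this at least for the Kullback-Leibler (KL) and Pearson (PE) divergences.

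We show that the expectation fails for both. We identify a critical radius and prove upper bounds below, at, and above it (Theorem 1). All of them are $o(N^{-1/4})$, and those slower than $N^{-1/2}$ are sharp for the standard divergences (Theorem 2). We then characterize the divergences that always give the parametric rate (Theorem 3). Finally, we find the limit law around the critical radius and apply it to logistic regression with redundant groups (Section 4).

**Related work:** For unstructured DRSL, Duchi & Namkoong (2021) proved asymptotic normality under regularity conditions, and Blanchet & Shapiro (2023) studied vanishing radii. Sample complexity results for group DRO, such as those of Soma et al. (2022), concern the objective value. The closest statistical work on the parameter is by Guo et al. (2025). For a conditional variant of group DRO over the whole simplex, they improve an initial $N^{-1/4}$ bound to root-$N$ bounds and show that the limit need not be normal. Their uncertainty set is a polytope, so the effects studied here do not arise.

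The closest work in optimization is Example 4.54 of Bonnans & Shapiro (2000), discussed by Ding et al. (2017). It is a semidefinite program whose solution moves by order $\varepsilon^{2/3}$ under a perturbation of size $\varepsilon$. Our exponent $1/3$ comes from the same kind of tangency. We show that this exponent is the worst possible for the PE divergence, and find its counterpart for other divergences.

Combining quadratic growth with error bounds is standard in perturbation analysis, and the good behavior of polyhedral sets goes back to Hoffman (1952) and Robinson (1981). Logarithmic error bounds related to the KL case appear in Lindstrom et al. (2023). Our sign-pattern argument below the critical radius is in the spirit of the bound of Stewart (1989) on weighted projections. The classical cube-root asymptotics of Kim & Pollard (1990) have a different source, namely discontinuous criteria.

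## 2. Review of Structural ARM and AERM

Suppose $N$ samples $(x_i,y_i,z_i)$ are drawn i.i.d., where $z_i\in\{1,\dots,S\}$ is the latent category and $p_s\equiv p(z=s)>0$. Let $\ell_\theta(x,y)$ be the loss of the parameter $\theta\in\mathbb R^d$. Write $R_s(\theta)\equiv\mathbb E[\ell_\theta(x,y)\mid z=s]$ and $R\equiv(R_1,\dots,R_S)$. Let $\mathcal P$ be the probability simplex in $\mathbb R^S$.

**Structural ARM:** Structural adversarial risk minimization with radius $\delta>0$ is
$$
\min_\theta\max_{q\in Q}\langle q,R(\theta)\rangle,\qquad Q\equiv\{q\in\mathcal P: D(q)\le\delta\},\qquad D(q)\equiv\sum_s p_sf(q_s/p_s).
$$
We denote its solution by $\theta^*$.

**Structural AERM:** Replace $p_s$ by the empirical frequency $\hat p_s$, and $R_s$ by the average loss $\hat R_s$ in category $s$. This defines $\hat D$, $\hat Q$ and a solution $\hat\theta$. We may add to every $\hat R_s$ a continuously differentiable convex regularizer with a nonnegative coefficient of order $\mathcal O(N^{-1/2})$. A fixed ridge penalty can be included in the loss.

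**Assumptions:** Throughout, $S$ and $d$ are fixed, and we assume the following.

- (a) The loss is convex and twice continuously differentiable in $\theta$. On bounded sets of $\theta$, the loss and its first two derivatives are dominated by a square-integrable function.
- (b) Every $\nabla^2R_s(\theta)$ is positive definite, and the ordinary risk $\langle p,R(\theta)\rangle$ has a minimizer.
- (c) The function $f:[0,\infty)\to\mathbb R$ is convex and continuous, with $f(1)=0$.

We call $f$ *smooth* if it has a continuous positive second derivative on $(0,\infty)$. We call it *piecewise linear* if it has finitely many affine pieces on each bounded interval.

## 3. Analysis of the Convergence Rate

In this section, we show that the worst-case rate is governed by the position of $\delta$ relative to a critical radius, and by the shape of $f$.

**The critical radius:** Let $\theta_\infty$ be the minimizer of the worst-group risk $\max_sR_s(\theta)$.

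**Definition 1 (Critical radius).** A prior $q\in\mathcal P$ is *least favorable* if it is supported on the categories with the largest $R_s(\theta_\infty)$ and satisfies $\sum_sq_s\nabla R_s(\theta_\infty)=0$. These priors form a nonempty polytope $L$. The *critical radius* is $\delta_c\equiv\min_{q\in L}D(q)$, and $q_c$ denotes a minimizer.

Thus $\delta_c$ is the smallest radius at which the value of the game equals the optimal worst-group risk. For $\delta\ge\delta_c$, we have $\theta^*=\theta_\infty$.

**Upper bounds:** We measure the steepness of $f$ at zero by the non-increasing function
$$
\varphi(x)\equiv1+\frac{(f(0)-f(x))_+}{x}.
$$
For $\varepsilon>0$, define $r_>(\varepsilon)$ and $r_=(\varepsilon)$ as the unique positive solutions of
$$
r_>=\varepsilon\,\varphi(r_>),\qquad r_=^3=\varepsilon^2\varphi(r_=). \tag{1}
$$

**Theorem 1.** *For fixed $\delta>0$, the error $\|\hat\theta-\theta^*\|$ is*

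1. *$\mathcal O_p(N^{-1/2})$ if $\delta<\delta_c$;*
2. *$\mathcal O_p(r_>(N^{-1/2}))$ if $\delta>\delta_c$;*
3. *$\mathcal O_p(r_=(N^{-1/2}))$ if $\delta=\delta_c$ and $f$ is smooth;*
4. *$\mathcal O_p(N^{-1/2})$ for every $\delta$ if $f$ is piecewise linear, or if $f$ is smooth and $L$ is a single point.*

The proof is in Appendix B. Parts 1 and 2 require neither differentiability nor strict convexity of $f$. Since $x\varphi(x)\to0$ as $x\downarrow0$, both rates in Eq. (1) are $o(N^{-1/4})$ at $\varepsilon=N^{-1/2}$.

**Lower bounds:** The slow rates already occur with one parameter and three categories.

**Theorem 2.** *Let $f$ be smooth, with $\varphi(x)=\mathcal O(1+|f'(x)|)$ as $x\downarrow0$. There is a binary classification problem $P$, with $d=1$, $S=3$, the squared loss and $\delta_c>0$, for which the following hold at $\delta=\delta_c$ with $r_N=r_=(N^{-1/2})$.*

1. *Unregularized structural AERM satisfies $r_N/|\hat\theta-\theta^*|=\mathcal O_p(1)$.*
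2. *There are $c>0$ and distributions $P_N$ with $\mathrm{KL}(P_N\|P)=\mathcal O(1/N)$ such that, for large $N$, every estimator misses the structural ARM solution by at least $cr_N$ with probability at least $c$, under $P$ or under $P_N$.*

*If $f'(0+)=-\infty$, both statements also hold with $r_N=r_>(N^{-1/2})$ for every $\delta$ in a nonempty interval $(\delta_c,\bar\delta)$.*

The proof is in Appendix C. The condition on $f$ holds for the whole Cressie-Read family $f_\alpha(x)=(x^\alpha-\alpha x+\alpha-1)/(\alpha(\alpha-1))$ with $\alpha>0$, where $\alpha=1$ is the KL divergence. Near zero, $\varphi(x)$ has order $1$, $\log(1/x)$ and $x^{\alpha-1}$ for $\alpha>1$, $\alpha=1$ and $\alpha<1$, respectively. Solving Eq. (1) gives Table 1.

*Table 1. Worst-case rates of $\|\hat\theta-\theta^*\|$ at a fixed distribution. Every entry slower than $N^{-1/2}$ is attained.*

| Divergence | $\delta<\delta_c$ | $\delta=\delta_c$ | $\delta>\delta_c$ |
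|---|---|---|---|
| Piecewise linear (e.g., total variation) | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $\alpha>1$ (e.g., PE) | $N^{-1/2}$ | $N^{-1/3}$ | $N^{-1/2}$ |
| KL | $N^{-1/2}$ | $(\log N/N)^{1/3}$ | $N^{-1/2}\log N$ |
| $0<\alpha<1$ (Hellinger is $\alpha=1/2$) | $N^{-1/2}$ | $N^{-1/(4-\alpha)}$ | $N^{-1/(4-2\alpha)}$ |

No smooth divergence has the rate $N^{-1/4}$ at a fixed distribution. However, letting $\alpha\downarrow0$ shows that no larger exponent is valid for all smooth divergences.

**Which divergences give the parametric rate?** The first row of Table 1 turns out to be the only possibility, even among non-smooth $f$.

**Theorem 3.** *Structural AERM has error $\mathcal O_p(N^{-1/2})$ for every problem satisfying (a) and (b) and every $\delta>0$ if and only if $f$ is piecewise linear.*

The proof is in Appendix D.

***Why does a curved ball slow down learning?*** Informally, the population adversary is indifferent among the points of $L$, but sampling noise of size $\varepsilon=N^{-1/2}$ breaks the tie. Moving a distance $x$ along $L$ gains about $\varepsilon x$. At the critical radius, this move uses about $x^2$ of the divergence budget. That budget must be taken from the direction that holds the classifier at $\theta_\infty$. The classifier then moves by $x^2$, which costs the adversary $x^4$. Balancing $\varepsilon x$ with $x^4$ gives an error of $x^2=N^{-1/3}$. If $f$ is steep at zero, the adversary can recover extra budget by giving a little mass to an unused category. This accounts for the factor $\varphi$.

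**Remark 1.** The empirical objective converges at the rate $N^{-1/2}$ uniformly on bounded sets (Appendix A). Hence the excess structural adversarial risk in the training loss is always $\mathcal O_p(N^{-1/2})$. The slow rates concern the classifier itself and, as shown below, its per-class error rates.

## 4. Structural AERM at the Critical Radius

In this section, we describe the error exactly when the ball first touches $L$ in the interior of the simplex.

**Notation:** Let $f$ be smooth, let $\delta_c>0$, and suppose all coordinates of $q_c$ are positive. Put $w_s\equiv q_{c,s}/p_s$ and
$$
A\equiv[\nabla R_1(\theta_\infty),\dots,\nabla R_S(\theta_\infty)],\quad H\equiv\sum_sq_{c,s}\nabla^2R_s(\theta_\infty),\quad G\equiv\mathrm{diag}\big(f''(w_s)/p_s\big).
$$
The direction space of $L$ is $K\equiv\{v:Av=0,\ \langle\mathbf 1,v\rangle=0\}$. Since $q_c$ minimizes $D$ on $L$, there are $a\in\mathbb R^d$ and $c\in\mathbb R$ with
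$$
\nabla D(q_c)=(f'(w_s))_s=A^\top a+c\mathbf 1. \tag{2}
$$
Choose the solution $a$ that minimizes $\gamma\equiv a^\top Ha$. Because $\delta_c>0$, the weights $w_s$ are not all equal, so $\gamma>0$.

For $\xi\in\mathbb R^S$, let
$$
Z(\xi)\equiv\max_{v\in K}\{2\langle\xi,v\rangle-v^\top Gv\}.
$$
For $\tau\in\mathbb R$, let $\Lambda_\tau(\xi)$ be the unique solution of
$$
\Lambda^2(\gamma\Lambda+\tau)=Z(\xi)/2,\qquad\Lambda\ge\max\{0,-\tau/\gamma\}. \tag{3}
$$

**Theorem 4.** *In this setting, run structural AERM with radius $\delta_c+\tau N^{-1/3}$. Let $\xi_s\sim\mathcal N(0,\sigma_s^2/p_s)$ be independent, where $\sigma_s^2\equiv\mathrm{Var}[\ell_{\theta_\infty}(x,y)\mid z=s]$. Then*
$$
N^{1/3}(\hat\theta-\theta_\infty)\ \xrightarrow{d}\ \Lambda_\tau(\xi)\,a.
$$
*In particular, at $\delta=\delta_c$ the limit is $(Z(\xi)/2\gamma)^{1/3}a$.*

The proof is in Appendix E. When all $\sigma_s>0$, we have $Z(\xi)>0$ almost surely exactly when $K\ne\{0\}$. Combining this with Theorem 1 gives a dichotomy at $\delta_c$ in this setting. The error is $\mathcal O_p(N^{-1/2})$ if the least favorable prior is unique, and has exact order $N^{-1/3}$ otherwise. In the latter case, the slow rate persists throughout a window of radii of width $N^{-1/3}$.

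**Implication for robustness:** The limit lies on a single half-line, whatever the dimension. The noiseless case of the proof shows that structural ARM with radius $\delta_c-x$ has solution $\theta_\infty+xa/\gamma+o(x)$ as $x\downarrow0$. To leading order, structural AERM with radius $\delta_c$ therefore returns the population solution for the *smaller* radius
$$
\delta_c-\big(\gamma^2Z/(2N)\big)^{1/3}.
$$

**Implication for groupings:** Hu et al. (2018) suggest grouping data by class, or by meta-information such as the place of collection. Combining the two can make the least favorable prior non-unique.

Let $x\mid y\sim\mathcal N(y,1)$ for $y=\pm1$, with class priors $\pi_+>\pi_->0$. Fit $\beta x+b$ with the logistic loss. Each sample also carries one of $k$ site labels, drawn uniformly and independently of $(x,y)$. We group by class and site. By Jensen's inequality, the population objective does not depend on $k$.

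Balanced logistic regression has the solution $(\beta,b)=(2,0)$. The two class risks agree there by symmetry, so this is $\theta_\infty$. Symmetry also shows that $H$ is diagonal and that the two class gradients are $\mp(0,c_0)$ for some $c_0>0$. Thus $L$ consists of all priors that give mass $1/2$ to each class. The critical radius is the natural one that just reaches the balanced class prior.

Here $w_\pm=1/(2\pi_\pm)$, and Eq. (2) gives $a=(0,a_b)$ with $a_b>0$. All categories have the same loss variance $\sigma^2$. Maximizing separately within each class gives
$$
Z=\frac{\sigma^2}{f''(w_+)}\,V_++\frac{\sigma^2}{f''(w_-)}\,V_-,\qquad V_+,V_-\sim\chi^2_{k-1}\ \text{independent}.
$$
For $k=1$, the error at $\delta_c$ is $\mathcal O_p(N^{-1/2})$. For every $k\ge2$, the intercept $\hat b$ has exact order $N^{-1/3}$ and is positive with probability tending to one. The mis-classification rate on the minority class is $\Phi(-1+\hat b/\hat\beta)$, where $\Phi$ is the standard normal distribution function. It therefore exceeds its limit by order $N^{-1/3}$. Recording an irrelevant site label leaves the target unchanged, yet it slows learning and biases the classifier toward the majority class.

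## 5. Conclusion

We determined how the convergence rate of structural AERM depends on the divergence and the radius. The parametric rate always holds below the critical radius, and it holds universally exactly for piecewise linear divergences. For smooth divergences, slower rates require a non-unique least favorable prior, which redundant groups can create. Our results concern a fixed distribution with fixed $S$ and $d$, and the constants are not uniform over distributions.

## A. Preliminaries for the Proofs

**Perturbations:** By (b), the ordinary risk is coercive. Choose a closed ball $B$ centered at $0$ on whose boundary it exceeds $\max_sR_s(0)+1$. There is $\mu>0$ with $\nabla^2R_s\succeq\mu I$ on $B$ for all $s$. Let $\varepsilon>0$ be an upper bound on
$$
\|\hat p-p\|+\max_s\sup_{\theta\in B}\big(|\hat R_s(\theta)-R_s(\theta)|+\|\nabla\hat R_s(\theta)-\nabla R_s(\theta)\|\big).
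$$
Function classes that are Lipschitz in a bounded Euclidean parameter, with a square-integrable envelope and Lipschitz constant, are Donsker (van der Vaart, 1998, Example 19.7). By (a), we can therefore take $\varepsilon=\mathcal O_p(N^{-1/2})$.

The estimates below are deterministic. They apply to any prior $\hat p$ and any convex, continuously differentiable $\hat R_s$, once $\varepsilon$ is small. Constants in $\lesssim$ and $\mathcal O(\cdot)$ depend only on the population problem, $f$ and $\delta$.

Each objective lies between the corresponding ordinary and worst-group risks. By convexity, all population and perturbed minimizers lie in the interior of $B$, for every radius. The minimax theorem then gives saddle points $(\theta^*,q^*)$ and $(\hat\theta,\hat q)$. Write
$$
\rho\equiv R(\theta^*),\quad A\equiv[\nabla R_s(\theta^*)]_s,\quad h\equiv\hat\theta-\theta^*,\quad t\equiv\|h\|,\quad T\equiv t+\varepsilon.
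$$
Note that $Aq^*=0$. We use four facts.

**(F1) The two balls are close.** For $q_s\in[0,1]$, the map $x\mapsto xf(q_s/x)$ is convex and uniformly bounded on $[p_s/2,2]$. It is therefore uniformly Lipschitz near $p_s$, so $\sup_{\mathcal P}|\hat D-D|\lesssim\varepsilon$. Since $\hat D(\hat p)=0$, mixing any point of $Q$ with $\hat p$, with weight $\mathcal O(\varepsilon)$ on $\hat p$, gives a point of $\hat Q$. The symmetric statement also holds.

**(F2) Continuity of $D$.** For $x,y\ge0$ in a bounded range with $y>0$, convexity gives $-y\varphi(y)\le f(x+y)-f(x)\le Cy$. Also, $y\varphi(y)\lesssim T\varphi(T)$ whenever $y\lesssim T\le1$. For $y\ge T$ this follows from monotonicity of $\varphi$, and for $y<T$ it follows from $f(T)-f(y)\le CT$. Hence changing $q$ by $\mathcal O(T)$ changes $D$ and $\hat D$ by $\mathcal O(T\varphi(T))$.

Both $x/\varphi(x)$ and $x^3/\varphi(x)$ are increasing, and both rates in Eq. (1) satisfy $r(C\varepsilon)\le Cr(\varepsilon)$ for $C\ge1$. Thus
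$$
T\lesssim\varepsilon\varphi(T)\Rightarrow T\lesssim r_>(\varepsilon),\qquad T^3\lesssim\varepsilon^2\varphi(T)\Rightarrow T\lesssim r_=(\varepsilon),
$$
and the same implications hold with $\gtrsim$ throughout.

**(F3) Lagrange multipliers.** Suppose $q$ maximizes $\langle\zeta,\cdot\rangle$ over $Q$. Slater's condition holds at $p$. Hence there are $\lambda\ge0$ and $\nu\in\mathbb R$ such that $\lambda(D(q)-\delta)=0$ and each $q_s/p_s$ maximizes $(\zeta_s-\nu)x-\lambda f(x)$ over $x\ge0$. If $\lambda=0$, then $q$ is supported on the largest coordinates of $\zeta$. The same holds for $\hat Q$.

**(F4) The bound of Hoffman (1952).** For each matrix $M$ there is a constant $C_M$ such that, for every $b$ with $\{v:Mv\le b\}$ nonempty, every $x$ is within $C_M\|(Mx-b)_+\|$ of that set.

**Lemma 1.** *For every $q\in\hat Q$,*
$$
\tfrac\mu4t^2+\langle\rho,q-\hat q\rangle\le C\varepsilon\|\hat q-q\|+C(\varepsilon+\|Aq\|)^2. \tag{4}
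$$
*With $\bar H\equiv\int_0^1\sum_s\hat q_s\nabla^2R_s(\theta^*+xh)\,dx\succeq\mu I$, we have*
$$
A\hat q=-\bar Hh+\mathcal O(\varepsilon). \tag{5}
$$
*Both statements hold whatever radius is used for $\hat Q$. When that radius is $\delta$,*
$$
t^2+|\langle\rho,\hat q-q^*\rangle|\lesssim\varepsilon. \tag{6}
$$

*Proof.* The saddle point property gives $\langle q,\hat R(\hat\theta)\rangle\le\langle\hat q,\hat R(\theta^*)\rangle$. Strong convexity and the definition of $\varepsilon$ give
$$
\langle q,\hat R(\hat\theta)-\hat R(\theta^*)\rangle\ge\tfrac\mu2t^2-(\varepsilon+\|Aq\|)t.
$$
Combine these with $\hat R(\theta^*)=\rho+\mathcal O(\varepsilon)$ and Young's inequality to get Eq. (4). Equation (5) follows from $\sum_s\hat q_s\nabla\hat R_s(\hat\theta)=0$.

By (F1), we can take $q$ within $\mathcal O(\varepsilon)$ of $q^*$ in Eq. (4). This gives $\mu t^2/4+\langle\rho,q^*-\hat q\rangle\le C\varepsilon$. Also, $\hat q$ is within $\mathcal O(\varepsilon)$ of $Q$, so $\langle\rho,q^*-\hat q\rangle\ge-C\varepsilon$. Equation (6) follows. ∎

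## B. Proof of Theorem 1

**Case 1, $\delta<\delta_c$:** We have $\langle\rho,q^*\rangle<\max_s\rho_s$. Otherwise $(\theta^*,q^*)$ would be a saddle point over all of $\mathcal P$, and $q^*$ would belong to $L\cap Q=\emptyset$. By Eq. (6), the same strict inequality holds for $\hat R(\hat\theta)$ and $\hat q$. Thus the multipliers $\lambda$ and $\hat\lambda$ in (F3) are both positive.

Let $v_s\equiv p_s(\hat q_s/\hat p_s-q_s^*/p_s)$ and $e\equiv\hat R(\hat\theta)-\rho$. Then $v=\hat q-q^*+\mathcal O(\varepsilon)$, and Lemma 1 gives
$$
e=A^\top h+\mathcal O(\varepsilon),\qquad Av=-\bar Hh+\mathcal O(\varepsilon),\qquad|\langle\rho,v\rangle|+|\langle\mathbf 1,v\rangle|\lesssim\varepsilon. \tag{7}
$$
By (F3) and monotonicity of the subdifferential of $f$,
$$
v_s\Big(\frac{\rho_s+e_s-\hat\nu}{\hat\lambda}-\frac{\rho_s-\nu}{\lambda}\Big)\ge0\quad\text{for all }s.
$$
Multiplying by $\hat\lambda$ shows that the following linear system in $(c_0,c_1)$ is feasible:
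$$
\mathrm{sign}(v_s)\,(e_s+c_1\rho_s+c_0)\ge0\quad\text{for all }s.
$$
Its matrix is one of at most $3^S$ fixed matrices, and the origin violates it by $\mathcal O(T)$. By (F4), it has a solution with $|c_0|+|c_1|\lesssim T$.

Next consider the following linear system in $v'$. We require $\mathrm{sign}(v_s)v'_s\ge0$ for all $s$, with $v'_s=0$ whenever $v_s=0$, and
$$
Av'=Av,\qquad\langle\rho,v'\rangle=\langle\rho,v\rangle,\qquad\langle\mathbf 1,v'\rangle=\langle\mathbf 1,v\rangle.
$$
It is solved by $v$. By Eq. (7), the origin violates it by $\mathcal O(T)$. Again by (F4), it has a solution with $\|v'\|\lesssim T$.

The two solutions have compatible signs, so Eq. (7) gives
$$
0\le\langle v',e+c_1\rho+c_0\mathbf 1\rangle=\langle Av,h\rangle+\mathcal O(\varepsilon T)\le-\mu t^2+\mathcal O(\varepsilon T).
$$
Hence $t\lesssim\varepsilon$, which proves part 1.

**Preparation for $\delta\ge\delta_c$:** Now $\theta^*=\theta_\infty$, and we may take $q^*=q_c$. We have $L=\{q\in\mathcal P:Aq=0,\ \langle\rho,q\rangle\ge\max_s\rho_s\}$. By Eqs. (5) and (6), $\hat q$ violates this system by $\mathcal O(T)$. By (F4) and (F2), there is $q^\circ\in L$ with
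$$
\|\hat q-q^\circ\|\lesssim T,\qquad\hat D(q^\circ)\le\delta+CT\varphi(T). \tag{8}
$$
By Eq. (6), $T\varphi(T)\to0$ as $\varepsilon\to0$.

**Case 2, $\delta>\delta_c$:** For small $\varepsilon$, we have $\hat D(q_c)\le(\delta+\delta_c)/2$. Mix $q^\circ$ with $q_c$, with weight $\mathcal O(T\varphi(T))$ on $q_c$. This gives $q\in L\cap\hat Q$ with $\|\hat q-q\|\lesssim T\varphi(T)$.

Since $Aq=0$ and $\langle\rho,q-\hat q\rangle\ge0$, Eq. (4) gives $T^2\lesssim\varepsilon T\varphi(T)$. Part 2 follows from (F2). For piecewise linear $f$, the function $\varphi$ is bounded, so $t\lesssim\varepsilon$. If $L$ is a single point, then $q=q^\circ$, so $T^2\lesssim\varepsilon T$ and again $t\lesssim\varepsilon$.

**Case 3, $\delta=\delta_c$:** Call $q'\in L$ *matched* if some $q\in\hat Q$ satisfies $\|q-q'\|\lesssim\varepsilon$ and $\langle\rho,q\rangle\ge\langle\rho,\hat q\rangle$. For a matched $q'$, Eq. (4) gives
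$$
T^2\lesssim\varepsilon\|\hat q-q'\|+\varepsilon^2. \tag{9}
$$

*Piecewise linear $f$.* On the relevant bounded interval, $f(x)=\max_j(\alpha_jx+\beta_j)$ over finitely many $j$. Thus $\hat D(q)\le\delta$ is equivalent to
$$
\sum_s(\alpha_{j_s}q_s+\beta_{j_s}\hat p_s)\le\delta\quad\text{for all }(j_1,\dots,j_S).
$$
The matrix of this system does not depend on $\hat p$. By (F4), some $q'\in L\cap Q$ is within $\mathcal O(T)$ of $\hat q$. The polytope $\{q\in\hat Q:\langle\rho,q\rangle\ge\langle\rho,\hat q\rangle\}$ contains $\hat q$, and $q'$ violates its constraints by $\mathcal O(\varepsilon)$. So $q'$ is matched by (F4), and Eq. (9) gives $t\lesssim\varepsilon$.

*Smooth $f$.* We first show that $q_c$ is matched. Let $J$ be the set of maximizers of $\rho_s$, and let $p^J$ be $p$ conditioned on $J$. By Jensen's inequality, $p^J$ uniquely minimizes $D$ among priors supported on $J$.

- If $q_c\ne p^J$, then $D(p^J)<\delta$. Mixing $q_c$ with $p^J$, with weight $\mathcal O(\varepsilon)$ on $p^J$, gives a point of $\hat Q$ supported on $J$, as required.
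- If $q_c=p^J$, obtain $q$ from $\hat q$ by redistributing its mass on $J$ in proportion to $\hat p$. This preserves $\langle\rho,\cdot\rangle$ and does not increase $\hat D$. By Eq. (6), the mass outside $J$ is $\mathcal O(\varepsilon)$, so $\|q-q_c\|\lesssim\varepsilon$.

Next, for $q\in L$, minimality of $q_c$ gives
$$
D(q)-\delta_c\ge D(q)+D(q_c)-2D\big((q+q_c)/2\big)\gtrsim\|q-q_c\|^2.
$$
To see the last inequality, write the middle expression as a sum of nonnegative terms, one for each $s$. If $q_{c,s}>0$, the term is $\gtrsim(q_s-q_{c,s})^2$, by strict convexity, $f''(q_{c,s}/p_s)>0$ and compactness. The remaining coordinates of $q-q_c$ are nonnegative, and their sum is controlled by these coordinates because $\langle\mathbf 1,q-q_c\rangle=0$.

Applying this inequality to $q^\circ$ and using Eq. (8) and (F1), we obtain
$$
\|\hat q-q_c\|^2\lesssim T\varphi(T). \tag{10}
$$
Equation (9) now gives $T^4\lesssim\varepsilon^2T\varphi(T)$, and part 3 follows from (F2). If $L$ is a single point, then $q^\circ=q_c$, and Eqs. (8) and (9) give $t\lesssim\varepsilon$. This completes part 4. ∎

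## C. Proof of Theorem 2

**A family of problems:** Let $y=\pm1$ be uniform and independent of $(m,z)$, and let $x=ym$ with $m\in\{-1,0,1\}$. The loss is $(1-y\theta x)^2=(1-\theta m)^2$. Parametrize the law of $m$ in category $s$ by
$$
\mathbb E[m\mid s]=\tfrac14+\tfrac12g_s-u_s,\qquad\mathbb E[m^2\mid s]=\tfrac12+2g_s.
$$
For $|g_s|,|u_s|\le1/20$, all three values of $m$ have probability at least $1/16$. Direct expansion gives
$$
R_s(\theta)=\tfrac78+\tfrac12(\theta-\tfrac12)^2+2\theta\big(g_s(\theta-\tfrac12)+u_s\big). \tag{11}
$$
Our population problems have $u=0$ and some $q\in Q$ with $\langle g,q\rangle=0$. Then $\theta^*=\theta_\infty=1/2$ and $L=\{q\in\mathcal P:\langle g,q\rangle=0\}$.

The empirical risks also have the form of Eq. (11), with parameters $\hat g=g+\mathcal O(\varepsilon)$ and $\hat u=\mathcal O(\varepsilon)$. Here $\hat u_s$ is the average of $1/8+m^2/4-m$ in category $s$. Hence $\sqrt N\hat u$ has a nondegenerate normal limit. Since $\hat\theta>0$ for small $\varepsilon$, Eqs. (11) and (5) show that
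$$
\hat q\text{ maximizes }\langle\zeta,\cdot\rangle\text{ over }\hat Q,\text{ where }\zeta\equiv h\hat g+\hat u,\qquad\text{and}\qquad|\langle g,\hat q\rangle|\lesssim T. \tag{12}
$$

We will choose $P$ so that the following holds.

(★) For fixed $c,C>0$ and large $N$, every perturbation within this family with $\varepsilon\le CN^{-1/2}$ and $|\hat u_1-\hat u_2|\ge cN^{-1/2}$ satisfies $t\gtrsim r_N$. The constant may depend on $c$ and $C$.

**Case 1, $f'(0+)$ is finite:** Here $r_N$ has order $N^{-1/3}$. Take $p$ uniform and $g=(1,1,-1)/20$. Then $q_c=(1/4,1/4,1/2)$, and $K$ is spanned by $(1,-1,0)$. Thus $Z(\xi)$ is a positive multiple of $(\xi_1-\xi_2)^2$. Property (★) follows from Lemma 2 in Appendix E, whose proof uses only Appendix A.

**Case 2, $f'(0+)=-\infty$:** Take $p$ uniform and $g=(0,0,1/20)$. Then $L=\{q\in\mathcal P:q_3=0\}$ and $q_c=(1/2,1/2,0)$. Let $\bar\delta$ be the common value of $D$ at the vertices. Since $f$ is not affine on $[0,3/2]$,
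$$
0<\delta_c=\frac{f(0)+2f(3/2)}3<\frac{2f(0)+f(3)}3=\bar\delta. \tag{13}
$$

Fix $\delta\in[\delta_c,\bar\delta)$, and write $\hat w_s\equiv\hat q_s/\hat p_s$. By Eq. (12), $\hat w_3\le T'\equiv C'T$ for a constant $C'\ge1$. Since $T\to0$ and $\delta<\bar\delta$, both $\hat w_1$ and $\hat w_2$ stay bounded away from zero. By (F3),
$$
\hat\lambda\,|f'(\hat w_1)-f'(\hat w_2)|=|\zeta_1-\zeta_2|=|\hat u_1-\hat u_2|+\mathcal O(t\varepsilon)\gtrsim\varepsilon.
$$
Thus $\hat\lambda\gtrsim\varepsilon/|\hat w_1-\hat w_2|$, and in particular $\hat\lambda>0$. Because $f'(0+)=-\infty$, (F3) forces $\hat w_3>0$. The assumption on $\varphi$ then gives
$$
T'\gtrsim\zeta_1-\zeta_3=\hat\lambda\big(f'(\hat w_1)-f'(\hat w_3)\big)\ge\hat\lambda\big(f'(\hat w_1)-f'(T')\big)\gtrsim\frac{\varepsilon\,\varphi(T')}{|\hat w_1-\hat w_2|}.
$$

If $\delta>\delta_c$, we bound the denominator by a constant and get $T'\gtrsim\varepsilon\varphi(T')$. If $\delta=\delta_c$, Eq. (10) and (F2) give $|\hat w_1-\hat w_2|^2\lesssim T'\varphi(T')$, and we get $T'^3\gtrsim\varepsilon^2\varphi(T')$. In both cases, (F2) gives $T\gtrsim r_N$. Since $r_N/\varepsilon\to\infty$, property (★) follows.

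**Proof of the two statements:** Choosing $c$ small and $C$ large makes the conditions of (★) hold with limiting probability arbitrarily close to one. This proves part 1.

For part 2, let $P_N$ differ from $P$ only by $u_1=N^{-1/2}$. All cell probabilities are bounded below, so $\mathrm{KL}(P_N\|P)=\mathcal O(1/N)$. By (★), the two population solutions differ by $\gtrsim r_N$. Any test between two distributions at KL divergence at most $\kappa$ has maximal error probability at least $e^{-\kappa}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the two $N$-fold product distributions and to the test that selects the solution nearer to the estimator. ∎

## D. Proof of Theorem 3

Sufficiency is part 4 of Theorem 1. For necessity, suppose $f$ is not piecewise linear. We will find a problem in the family of Eq. (11) and a nonempty open set $U\subset\mathbb R^3$ with the following property.

(†) For all $\xi\in U$ and $h_0\in\mathbb R$, no maximizer $q$ of $\langle h_0g+\xi,\cdot\rangle$ over $Q$ satisfies $\langle g,q\rangle=0$.

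To see that this suffices, fix a closed ball $U_0\subset U$ of positive radius. For large $C$, the event $\{\varepsilon\le CN^{-1/2},\ \sqrt N\hat u\in U_0\}$ has probability bounded away from zero. Suppose $\sqrt Nh$ stayed bounded along some sequence of samples in these events. Along a subsequence, $(\sqrt Nh,\sqrt N\hat u,\hat q)$ would converge to some $(h_0,\xi,q)$. By Eq. (12) and (F1), this limit would contradict (†). Hence $\sqrt N|h|\to\infty$ uniformly on these events, and the error is not $\mathcal O_p(N^{-1/2})$.

**Case 1, $f'(0+)=-\infty$:** Take $p$ uniform, $g=(0,0,1/20)$ and $\delta=\delta_c$. Equation (13) holds without smoothness. Let $U\equiv\{\xi:\xi_1\ne\xi_2\}$.

Suppose a maximizer has $q_3=0$. Since $f'(0+)=-\infty$, (F3) forces $\lambda=0$. Thus $q$ is supported on the largest coordinates of $h_0g+\xi$. The first two coordinates of this vector differ, so $q$ is a vertex. This contradicts $\delta<\bar\delta$.

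**Case 2, $f'(0+)$ is finite:** There are a point $w_3\ge0$ and a side $\sigma\in\{+1,-1\}$ such that $f$ is not affine on any one-sided neighborhood of $w_3$ on that side, where $\sigma=+1$ if $w_3=0$. Otherwise, compactness would make $f$ piecewise linear. Let $k_3$ be the derivative of $f$ at $w_3$ from that side.

Choose points of differentiability $0<w_1<1<w_2$ whose derivatives satisfy $k_1<k_2$. Choose a positive prior $p$ with $\sum_sp_sw_s=1$, and put $q^*_s\equiv p_sw_s$ and $\delta\equiv D(q^*)$. Since $f$ is not affine on $[w_1,w_2]$, we have $\delta>0$. Let $g$ be a small positive multiple of $k-\langle k,q^*\rangle\mathbf 1$, so that $\langle g,q^*\rangle=0$.

Since $k_1\ne k_2$, there is a unique $v$ with $\langle\mathbf 1,v\rangle=\langle k,v\rangle=0$ and $v_3=\sigma$. Every $q\in\mathcal P$ with $\langle g,q\rangle=0$ has the form $q^*+xv$, and
$$
D(q^*+xv)-\delta=\sum_sp_s\Big[f\Big(w_s+\frac{xv_s}{p_s}\Big)-f(w_s)-k_s\frac{xv_s}{p_s}\Big].
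$$
Each term is nonnegative and is $o(x)$ as $x\downarrow0$. By the choice of $w_3$, the third term is positive for $x>0$.

Let $U\equiv\{\xi:\langle\xi,v\rangle>0\}$ and $\zeta\equiv h_0g+\xi$, so that $\langle\zeta,v\rangle>0$. Any $q\in Q$ with $\langle g,q\rangle=0$ has $x\le0$, and hence $\langle\zeta,q\rangle\le\langle\zeta,q^*\rangle$.

On the other hand, $q^*+xv\in\mathcal P$ for small $x>0$. Mixing this point with $p$, with weight $o(x)$ on $p$, gives a point of $Q$ whose value is
$$
\langle\zeta,q^*\rangle+x\langle\zeta,v\rangle-o(x)>\langle\zeta,q^*\rangle.
$$
This proves (†). ∎

## E. Proof of Theorem 4

We first prove a deterministic statement.

**Lemma 2.** *In the setting of Section 4, consider a sequence of perturbed problems with radius $\delta_c+\tau\eta^2$, where $\eta\downarrow0$ and $\varepsilon=\mathcal O(\eta^3)$. Let $u\equiv\hat R(\theta_\infty)-R(\theta_\infty)$. Then*
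$$
\hat\theta-\theta_\infty=\eta^2\Lambda_\tau(u/\eta^3)\,a+o(\eta^2).
$$

*Proof.* We use Lemma 1 with $\theta^*=\theta_\infty$. Since $q_c$ has full support, $\rho$ is a constant vector.

*Orders of magnitude.* Mixing $q_c$ with $\hat p$ gives a point of $\hat Q$ within $\mathcal O(\eta^2)$ of $q_c$. By Eq. (4),
$$
t^2\lesssim\eta^3\|\hat q-q_c\|+\eta^4.
$$
Strict convexity, $f''(w_s)>0$ and Eq. (2) give
$$
D(\hat q)\ge\delta_c+\langle a,A\hat q\rangle+c'\|\hat q-q_c\|^2
$$
for some $c'>0$. By (F1) and Eq. (5), it follows that $\|\hat q-q_c\|^2\lesssim t+\eta^2$. Combining the two bounds gives $t=\mathcal O(\eta^2)$ and $\|\hat q-q_c\|=\mathcal O(\eta)$.

In particular, $\hat q$ is eventually positive, and (F3) reads
$$
\hat R_s(\hat\theta)=\hat\nu+\hat\lambda f'(\hat q_s/\hat p_s).
$$
As a vector, the left side is $\rho+u+A^\top h+\mathcal O(\eta^4)$, which is constant up to $\mathcal O(\eta^2)$. The vector of derivatives on the right is
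$$
A^\top a+c\mathbf 1+G(\hat q-q_c)+o(\eta),
$$
and its limit is not constant. Hence $\hat\lambda=\mathcal O(\eta^2)$, and for some scalar $\nu'$,
$$
u+A^\top(h-\hat\lambda a)=\nu'\mathbf 1+\hat\lambda G(\hat q-q_c)+o(\eta^3). \tag{14}
$$
Taking the inner product with $q_c$ shows that $\nu'=\mathcal O(\eta^3)$.

*The direction of the limit.* Consider any subsequence along which
$$
h/\eta^2\to x,\qquad\hat\lambda/\eta^2\to\Lambda\ge0,\qquad(\hat q-q_c)/\eta\to v,\qquad u/\eta^3\to\xi.
$$
By Eq. (5), $A\hat q/\eta^2\to-Hx$. Thus $v\in K$, and $Hx$ is orthogonal to $\ker A^\top$. By the minimal choice of $a$, so is $Ha$.

Dividing Eq. (14) by $\eta^2$ gives $x-\Lambda a\in\ker A^\top$. Therefore $(x-\Lambda a)^\top H(x-\Lambda a)=0$, and $x=\Lambda a$.

*The length of the limit.* Take the inner product of Eq. (14) with $k\in K$ and divide by $\eta^3$. This gives $\langle\xi,k\rangle=\Lambda k^\top Gv$ for all $k\in K$. Hence $\Lambda v$ attains the maximum defining $Z(\xi)$, and
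$$
Z(\xi)=\Lambda^2v^\top Gv.
$$
A second-order expansion of $D$ at $q_c$, together with (F1), gives
$$
\frac{\hat D(\hat q)-\delta_c}{\eta^2}\to-\langle a,Hx\rangle+\tfrac12v^\top Gv=-\gamma\Lambda+\tfrac12v^\top Gv.
$$
By feasibility, this limit is at most $\tau$. By complementary slackness, it equals $\tau$ if $\Lambda>0$. Whether or not $\Lambda>0$, we conclude that $\gamma\Lambda+\tau\ge0$ and $\Lambda^2(\gamma\Lambda+\tau)=Z(\xi)/2$. Thus $\Lambda=\Lambda_\tau(\xi)$.

The left side of Eq. (3) increases strictly from $0$ to $\infty$ on the stated range, so $\Lambda_\tau$ is continuous. Every subsequence has a further subsequence of the above kind, and the lemma follows. ∎

To prove Theorem 4, take $\eta=N^{-1/6}$. Lemma 2 holds along every sequence of perturbations, so its remainder is uniform over $\varepsilon\le CN^{-1/2}$ for each fixed $C$. Hence
$$
N^{1/3}(\hat\theta-\theta_\infty)=\Lambda_\tau(\sqrt Nu)\,a+o_p(1).
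$$
A regularizer adds a multiple of $\mathbf 1$ to $u$, which does not change $Z$. Apart from this term, $\sqrt Nu$ converges in distribution to $\xi$ by the central limit theorem. The continuous mapping theorem completes the proof. ∎
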